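# Minimax entropy production for many independent inputs from an unknown source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical process produces extra entropy, called its mismatch cost, when its input distribution differs from its prior. Yousef, Ansbacher, and Wolpert recently found the smallest worst-case mismatch cost of one use of a stochastic map. We ask what this cost becomes when a finite-state map is applied jointly to $n$ inputs drawn independently from one unknown distribution. For every fixed map we prove that it is $\kappa\log n+m\log\log n+O(1)$, where $4\kappa$ and $m$ are integers given by explicit combinatorial formulas. One prior, which does not depend on the map, is optimal up to an additive constant. The cost stays bounded exactly when every input has an output that no other input can produce. For invertible maps $\kappa$ is determined by a set-cover number and is NP-hard to compute. For a finite continuous-time Markov chain we find the cost up to an additive constant, uniformly in $n$ and in bounded durations. Finally, if two inputs share an output, a device that receives its inputs one at a time and can consult only its earlier outputs pays a cost of order $n$, $\sqrt n$, or $\log n$, and we determine which.

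---

*Introduction—* Let $G$ be a stochastic map from a set $\mathcal X$ of $k\ge2$ inputs to a set $\mathcal Y$ of $\ell$ outputs, each of which can occur. A physical implementation of $G$ has a *prior* $q$, an input distribution that minimizes its entropy production (EP). Running it on another distribution $p$ adds the mismatch cost [1,2]

$$
\mathrm{MMC}(p,q,G)=D(p\|q)-D(Gp\|Gq)\ge0. \tag{1}
$$

Yousef, Ansbacher, and Wolpert [1] showed that the best prior has worst-case cost $F_G^*=\max_pH_p(X|Y)$. They also showed that this value is additive over product maps. Thus $n$ uses of $G$ cost $nF_G^*$ when the joint input distribution is arbitrary.

Their motivating example is a computer whose user is unknown at design time. A user, however, usually supplies many inputs with the same statistics. We therefore ask: how much EP is unavoidable if the $n$ inputs are independent samples from one unknown source, and the engineer may process them together? As in Ref. [1], we count only the mismatch cost. It is a lower bound on the EP, and the residual EP can in principle be removed by quasistatic driving.

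If $G$ erases its input, this is the universal coding problem, whose value is $\frac{k-1}{2}\log n+O(1)$ [3,4]. The link between universal coding and work extraction is developed in Refs. [5,6]. Universal implementations of general processes have been studied at the level of work per copy [7].

For a general map, the inputs reveal $k-1$ parameters of the source and the outputs reveal $\operatorname{rank}G-1$, a count familiar from noisy permutation channels [8]. This suggests a cost of $\frac12(k-\operatorname{rank}G)\log n$, which would be bounded for an invertible map. We show that this count fails even for a noisy bit, and we find the formula that replaces it.

The closest earlier result is due to Yamazaki [9]. For a fixed source and a fixed Bayesian mixture, he used singular learning theory [10] to expand the same difference of divergences in $\log n$ and $\log\log n$, with coefficients defined by poles of zeta functions. For Dirichlet$(\frac12)$ weights, his lower bound for overfitted mixtures is $\frac14\log n$ per unused component. Both the form of our expansion and the number $\frac14$ therefore appear there. A minimax value requires more: a lower bound against every prior, and an upper bound that is uniform over sources, including sources that vary with $n$. We prove both bounds and evaluate both coefficients for every finite map.

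*Mismatch cost for many inputs—* A joint implementation of $G^{\otimes n}$ has a full-support prior $Q$ on $\mathcal X^n$, which need not be a product. We define

$$
F_n(Q)=\max_p\mathrm{MMC}(p^{\otimes n},Q,G^{\otimes n}),\qquad F_n^*(G)=\inf_QF_n(Q). \tag{2}
$$

Let $w$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution over sources. The Krichevsky–Trofimov mixture [3] is

$$
Q^{\rm KT}(x^n)=\int p^{\otimes n}(x^n)\,w(dp)\ \propto\ \prod_{x\in\mathcal X}\Gamma\!\left(N_x+\tfrac12\right), \tag{3}
$$

where $N_x$ is the number of inputs in state $x$.

Our first step reduces Eq. (2) to a volume. Describe a source by its mean occupation numbers $\lambda\in\mathbb R_+^{\mathcal X}$, and measure sets of sources by $d\nu=\prod_xd\sqrt{\lambda_x}$. The square root of a count has fluctuations of order at most one, so $\nu$ counts the sources that the inputs can tell apart. The sources whose outputs look like a given vector of counts $\mu\in\mathbb R_+^{\mathcal Y}$ form the set

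$$
B_\rho(\mu)=\Big\{\lambda\in\mathbb R_+^{\mathcal X}:\ \max_y\Big|\sqrt{(G\lambda)_y}-\sqrt{\mu_y}\Big|\le\rho\Big\}. \tag{4}
$$

Let $V_n(\rho)$ be the supremum of $\nu(B_\rho(\mu))$ over all $\mu$ with $\sum_y\mu_y=n$. We show in Supplemental Material Sec. SI that, for all $n\ge1$ and $\rho\ge2$,

$$
\log V_n(\rho)-C_\rho\ \le\ F_n^*(G)\ \le\ F_n(Q^{\rm KT})\ \le\ \log V_n(2)+C. \tag{5}
$$

Here $C$ depends only on $k$ and $\ell$, and $C_\rho$ depends only on $k$, $\ell$, and $\rho$. Taking $\rho=2$ shows that the single prior (3) is within a constant of optimal for all maps between these two sets.

*Deterministic maps—* For a deterministic map with preimages $I_y$, the result is

$$
F_n^*(G)=\frac12\sum_y\big(|I_y|-1\big)\log n+O(1). \tag{6}
$$

This is the classical cost of universal coding inside each preimage, and it agrees with parameter counting. Every preimage contributes, whereas the single-use value $\log\max_y|I_y|$ of Ref. [1] involves only the largest. An AND gate, for example, costs $\log n+O(1)$.

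*Stochastic maps—* Noise introduces a second mechanism. Consider a bit that is flipped with a fixed probability between $0$ and $\frac12$, and sources with $p(1)$ of order $n^{-1/2}$. The number of ones among the inputs is of order $\sqrt n$ and fluctuates by $n^{1/4}$. The inputs therefore distinguish about $n^{1/4}$ such sources. The number of ones among the outputs fluctuates by $\sqrt n$, so the outputs distinguish only a bounded number. Although its matrix is invertible, the map destroys $\frac14\log n$ nats of information about the source.

To state the general result, write $g_x=G(\cdot|x)$, and let $r(S)$ be the dimension of the span of $\{g_x:x\in S\}$. Call $S\subseteq\mathcal X$ a *cover* if every output can be produced by some input in $S$. Define

$$
\kappa(G)=\max_{S\text{ a cover}}\left[\frac{|S|-r(S)}{2}+\frac{k-|S|}{4}\right]. \tag{7}
$$

A cover that attains the maximum is *optimal*.

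Call an inclusion $S\subsetneq S'$ *hidden* if some combination $\sum_{x\in S'\setminus S}a_xg_x$, with every $a_x>0$, lies in the span of $\{g_x:x\in S\}$. Let $m(G)$ be the largest number of hidden steps $S_{a-1}\subsetneq S_a$ in a chain $S_0\subsetneq\dots\subsetneq S_L$ of optimal covers, where $L=0$ is allowed.

Our main result is that, for every fixed finite stochastic map, as $n\to\infty$,

$$
\boxed{\,F_n^*(G)=\kappa(G)\log n+m(G)\log\log n+O(1).\,} \tag{8}
$$

The error term may depend on $G$. The upper bound is proved in Sec. SII and the lower bound in Sec. SIII.

The two terms of Eq. (7) correspond to the two mechanisms. The states in $S$ are common, and each of the $|S|-r(S)$ directions among them that $G$ annihilates costs $\frac12\log n$. Because $S$ is a cover, these states also put noise of size $\sqrt n$ on every output count. Each remaining state can hide in this noise with probability of order $n^{-1/2}$, and costs $\frac14\log n$. Along a hidden step, a group of states can sit at any of about $\log n$ intermediate scales without changing the output distribution. Erasing the choice of scale costs $\log\log n$.

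Several consequences are checked in Sec. SIV. First, call an output *private* to $x$ if only $x$ can produce it. Then $F_n^*(G)$ is bounded if every input has a private output, and it is at least $\frac14\log n-O(1)$ otherwise. No intermediate growth is possible.

Second, if the columns $g_x$ are linearly independent, then

$$
F_n^*(G)=\frac{k-\tau(G)}{4}\log n+O(1), \tag{9}
$$

where $\tau(G)$ is the size of the smallest cover. For one step of a sufficiently lazy random walk on a graph, $\tau$ is the domination number of the graph. Computing $\kappa$ is therefore NP-hard, even though the prior (3) that attains it is explicit.

Third, small changes of a map can change its cost. An AND gate whose output is flipped with any fixed probability in $(0,\frac12)$ has $\kappa=\frac54$, compared with $\kappa=1$ for the exact gate. The map that sends $\{-1,0,1\}$ to its sign, and sends $0$ to $\pm1$ by a fair coin, has

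$$
F_n^*=\tfrac12\log n+\log\log n+O(1). \tag{10}
$$

Breaking the tie deterministically removes the second term. Every nonnegative integer occurs as $m(G)$ for some $G$.

*Continuous time—* Let $G=e^{tK}$, where $K$ is a rate matrix on $\mathcal X$. If $K$ is irreducible and $t>0$ is fixed, then $G$ is positive and invertible. Equation (9) gives $\frac{k-1}{4}\log n+O(1)$, whatever the rates are.

Because Eq. (5) is uniform in the map, we can also let the duration depend on $n$. Let $d(S,x)$ be the least number of jumps needed to reach $x$ from the set $S$, with $d=\infty$ if this is impossible and $t^\infty:=0$. We prove in Sec. SV that, for every finite rate matrix, all $n\ge1$, and all $0<t\le1$,

$$
F_n^*(e^{tK})=\frac14\max_{\emptyset\ne S\subseteq\mathcal X}\ \sum_{x\notin S}\log\!\big(1+n\,t^{d(S,x)}\big)+O(1). \tag{11}
$$

The error is bounded by a constant that depends only on $K$.

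The short-time cost of a single copy is set by the largest escape rate [1]. For many copies the values of the rates enter only the bounded term, and the growth is set by the graph of allowed jumps. For example, let $\gamma$ be the smallest size of a set from which every state is at most one jump away. For $n^{-1}\le t\le n^{-1/2}$, Eq. (11) becomes $\frac{k-\gamma}{4}\log(nt)+O(1)$.

*One input at a time—* The cost of any joint prior can be attained by changing one copy at a time, provided that each step may read the inputs still waiting to be processed (Sec. SVI). Suppose instead that the inputs arrive one by one and the device retains only its outputs. It may choose the full-support prior $q_i$ of step $i$ as any function of $Y_1,\dots,Y_{i-1}$. These outputs stay fixed during the step, so the mismatch cost of the step is the average of Eq. (1) over their values. The minimax cost is then

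$$
F_n^{\rm on}(G)=\inf_{q_1,\dots,q_n}\ \max_p\ \sum_{i=1}^n\mathbb E_p\,\mathrm{MMC}(p,q_i,G). \tag{12}
$$

It is zero if no two inputs share an output. For every other fixed map, we show in Sec. SVI that

$$
F_n^{\rm on}(G)=
\begin{cases}
\Theta(n), & \text{if the columns of $G$ are linearly dependent},\\
\Theta(\log n), & \text{if every input has a private output},\\
\Theta(\sqrt n), & \text{in all remaining cases.}
\end{cases} \tag{13}
$$

For the noisy bit, $n$ identical separate devices pay $nF_G^*$, a device that learns from its outputs pays order $\sqrt n$, and a joint device pays $\frac14\log n+O(1)$.

*Discussion.—* When many independent inputs come from one unknown source, the minimax mismatch cost grows at most logarithmically. Its coefficient depends on the linear dependences among the columns of the map and on which outputs each input can produce. Parameter counting captures only the cover $S=\mathcal X$. The other covers describe sources in which rare states are masked by the noise of common ones.

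The same proof solves a coding problem. Equation (8) is also the minimax expected redundancy of compressing $X^n$ from an unknown memoryless source when the encoder and decoder both see its image $Y^n$ under a known channel $G$ (Sec. SI).

We have not determined the bounded term in Eq. (8), or the exactly optimal prior. Sources with memory, and implementations limited to short-range couplings between copies, are also left open.

---

# Supplemental Material

Here we prove the statements of the Letter. Logarithms are natural. Square roots and integer parts of vectors are taken coordinatewise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Constants depend only on $k,\ell$ in Sec. SI (and on $\rho$ where shown), only on $K$ in Sec. SV, and only on $G$ elsewhere.

## SI. Why the minimax cost is the logarithm of a volume

We combine the redundancy–capacity argument of universal coding [11] with the standard idea of estimating information by the mass of Hellinger neighborhoods [12].

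Let $\Theta$ be a random source, let $X^n$ be sampled independently from it, and let $\bar P$ be the resulting law of $X^n$. We have $\mathbb E\,D(\Theta^{\otimes n}\|Q)=I(\Theta;X^n)+D(\bar P\|Q)$, and the same identity holds for the outputs. Subtracting gives

$$
\begin{aligned}
\mathbb E\,\mathrm{MMC}(\Theta^{\otimes n},Q,G^{\otimes n})
&=I(\Theta;X^n)-I(\Theta;Y^n)+\mathrm{MMC}(\bar P,Q,G^{\otimes n})\\
&\ge I(\Theta;X^n)-I(\Theta;Y^n).
\end{aligned} \tag{S1}
$$

We will also use the known bound [3,4]

$$
D(p^{\otimes n}\|Q^{\rm KT})\le\frac{k-1}{2}\log n+C\qquad\text{for all $p$ and all $n\ge1$}. \tag{S2}
$$

For a distribution $\pi$ on $d$ points, where $d=k$ or $\ell$, define its *cell* by $[\pi]=\lfloor\sqrt{n\pi}\rfloor\in\mathbb Z^d$. We need three facts about cells.

*Samples locate the cell.* If $N$ is binomial with parameters $n$ and $a$, then $\Pr(|\sqrt N-\sqrt{na}|\ge u)\le2e^{-u^2}$ [13]. This follows from the Chernoff bound, because the binary divergence of $b$ from $a$ is at least $(\sqrt b-\sqrt a)^2$. Hence the empirical distribution $\hat\pi$ of $n$ samples from $\pi$ satisfies

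$$
\Pr\big([\hat\pi]-[\pi]=v\big)\le\psi(v):=2\exp\!\big[-(\|v\|_\infty-1)_+^2\big]. \tag{S3}
$$

The function $\psi$ is summable over $\mathbb Z^d$. By Gibbs' inequality, a random vector whose mass function is at most $\psi$ has entropy at most $\sum_v\psi(v)\|v\|_1+\log\sum_ve^{-\|v\|_1}\le C$.

*A cell holds a bounded amount of information.* Given $z$, put $b_i=(z_i+1)^2$ and $\bar\pi=b/\sum_ib_i$. If $[\pi]=z$ and $a=n\pi$, then $0\le b_i-a_i\le2\sqrt{b_i}$. Using $\log u\le u-1$ in both terms,

$$
nD(\pi\|\bar\pi)=\sum_ia_i\log\frac{a_i}{b_i}+n\log\frac{\sum_ib_i}{n}\le\sum_i\frac{(a_i-b_i)^2}{b_i}\le4d. \tag{S4}
$$

*Input cells have small mass.* Under $w$, the vector $\sqrt p$ is uniform on the positive part of the unit sphere. Writing $\lambda=s^2p$, polar coordinates give

$$
d\nu=c_k\,s^{k-1}\,ds\,w(dp) \tag{S5}
$$

with $c_k>0$. If $[p]=u$ and $\sqrt n\le s\le\sqrt n+1$, then $\sqrt{\lambda_x}\in[u_x,u_x+2]$ for every $x$. Therefore

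$$
w\{p:[p]=u\}\le(2^k/c_k)\,n^{-(k-1)/2}. \tag{S6}
$$

Now define

$$
\beta=\max_z\,w\{p:[Gp]=z\},\qquad W=n^{(k-1)/2}\beta .
$$

We first show that $F_n^*\ge\log W-C$. Draw $\Theta$ from $w$ conditioned on an output cell that attains $\beta$. Equation (S4) gives $I(\Theta;Y^n)\le4\ell$. By Eq. (S6), every value of $[\Theta]$ has probability at most $C/W$, so $H([\Theta])\ge\log W-C$. If $\hat p$ is the empirical input distribution, Eq. (S3) gives

$$
H([\Theta]\mid X^n)\le H([\hat p]-[\Theta])\le C.
$$

Thus $I(\Theta;X^n)\ge\log W-C$, and Eq. (S1) proves the claim.

Next we show that $F_n(Q^{\rm KT})\le\log W+C$. Let $Z$ be the cell of the empirical output distribution. Under $G^{\otimes n}Q^{\rm KT}$, every value $z$ of $Z$ has probability at most

$$
\int\psi\big(z-[Gp']\big)\,w(dp')\le\beta\sum_v\psi(v)\le C\beta .
$$

Under $(Gp)^{\otimes n}$, the entropy of $Z$ is at most $C$. Data processing therefore gives, for every $p$,

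$$
D\big((Gp)^{\otimes n}\,\big\|\,G^{\otimes n}Q^{\rm KT}\big)\ge-\log\beta-C. \tag{S7}
$$

Subtracting Eq. (S7) from Eq. (S2) proves the claim.

It remains to compare $W$ with $V_n$. Let $p_0$ be a source whose output cell attains $\beta$. All points $s^2p$ with $[Gp]=[Gp_0]$ and $\sqrt n\le s\le\sqrt n+1$ lie in $B_2(nGp_0)$. Hence $V_n(2)\ge c_kW$.

Conversely, let $s^2p\in B_\rho(\mu)$ with $\sum_y\mu_y=n$. The vectors $s\sqrt{Gp}$ and $\sqrt\mu$ have Euclidean norms $s$ and $\sqrt n$, so $|s-\sqrt n|\le\rho\sqrt\ell$. It follows that $\|\sqrt{nGp}-\sqrt\mu\|_\infty\le\rho(1+\sqrt\ell)$. Thus $[Gp]$ takes at most $C_\rho$ values, and Eq. (S5) gives $V_n(\rho)\le C_\rho W$. This proves Eq. (5).

For the coding statement, let $P$ and $Q$ also denote the joint input–output laws generated by $p^{\otimes n}$ and $Q$. Bayes' rule gives

$$
\mathrm{MMC}(p^{\otimes n},Q,G^{\otimes n})=\mathbb E_P\log\frac{P(X^n|Y^n)}{Q(X^n|Y^n)}. \tag{S8}
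$$

This is the redundancy of the conditional code $Q(x^n|y^n)$. Averaged over $\Theta$, the redundancy of an arbitrary conditional code is at least $I(\Theta;X^n|Y^n)$. This equals the last line of Eq. (S1), because $\Theta\to X^n\to Y^n$ is a Markov chain. Both bounds in Eq. (5) therefore hold for the coding problem.

## SII. Upper bound on the volume

Define the integer score $\sigma(S)=k+|S|-2r(S)$. Optimal covers have score $4\kappa$, and all other covers have score at most $4\kappa-1$.

Fix $\mu$ with $\sum_y\mu_y=n$, where $n$ is large. We prove that $\nu(B_2(\mu))\lesssim n^\kappa(\log n)^m$ uniformly in $\mu$. Every $\lambda\in B_2(\mu)$ satisfies

$$
\|G\lambda-\mu\|\lesssim\sqrt n,\qquad n/2\le\sum_x\lambda_x\le2n. \tag{S9}
$$

The coordinates have only $k!$ possible orderings. After relabeling the inputs as $1,\dots,k$, it is enough to treat the region $\lambda_1\ge\dots\ge\lambda_k$.

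**The covers attached to an ordering.** Let $P_i=\{1,\dots,i\}$. Let $U$ be the set of $x$ for which $g_x$ is outside the span of the earlier columns. Let $A$ be the set of $x$ that can produce an output $y_x$ which no earlier input can produce. Then $A\subseteq U$, and $A$ is a cover. Hence

$$
C_i=P_i\cup A,\qquad 0\le i\le k,
$$

is an increasing sequence of covers. The columns indexed by $C_i\cap U$ are independent and span all those indexed by $C_i$, so $r(C_i)=|C_i\cap U|$. Put $\epsilon_x=-1$ for $x\in U$ and $\epsilon_x=1$ otherwise. Then

$$
\sigma(C_i)=k-|A|+\sum_{x\in P_i\setminus A}\epsilon_x. \tag{S10}
$$

**Dyadic pieces.** Let $J$ be the least integer with $4^J\sqrt n\ge2n$, so that $2^J\asymp n^{1/4}$. Let $j_x$ be the least integer $j\ge0$ with $\lambda_x\le4^j\sqrt n$. If $j_x\ge1$, then also $\lambda_x>4^{j_x-1}\sqrt n$. Set $j_0=J$ and $j_{k+1}=0$, and define the gaps

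$$
\delta_i=j_i-j_{i+1}\ge0,\qquad0\le i\le k.
$$

The gaps sum to $J$. Since $\lambda_1\ge n/(2k)$, we have $\delta_0=O(1)$.

Let $\mathcal B_j$ be the part of the ordered region of $B_2(\mu)$ with a given vector $j$. We bound its volume in three stages.

First, fix the coordinates outside $A$. For $x\in A$, the quantity $(G\lambda)_{y_x}$ depends only on $\lambda_x,\dots,\lambda_k$. When $\lambda_x$ is at least as large as all later coordinates, this quantity is at most $k\lambda_x$, and so

$$
\frac{\partial\sqrt{(G\lambda)_{y_x}}}{\partial\sqrt{\lambda_x}}
=\frac{G(y_x|x)\sqrt{\lambda_x}}{\sqrt{(G\lambda)_{y_x}}}\ge\frac{G(y_x|x)}{\sqrt k}.
$$

Given the later coordinates, Eq. (4) thus confines $\sqrt{\lambda_x}$ to an interval of bounded length. Integrating over the coordinates in $A$, smallest index first, shows that each slice has volume $O(1)$. It remains to bound the projection of $\mathcal B_j$ onto the coordinates outside $A$.

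Second, fix the coordinates outside $U$. The columns indexed by $U$ are independent, so Eq. (S9) confines each $\lambda_x$ with $x\in U$ to an interval of length $O(\sqrt n)$. Given $j_x$, the variable $\sqrt{\lambda_x}$ then lies in an interval of length $O(n^{1/4}2^{-j_x})$. This also holds when $j_x=0$.

Third, for $x\notin U$ we have $\sqrt{\lambda_x}\le n^{1/4}2^{j_x}$.

Multiply these bounds, and use $j_x=\sum_{i\ge x}\delta_i$ and Eq. (S10). The result is

$$
\nu(\mathcal B_j)\lesssim\prod_{x\notin A}2^{J+\epsilon_xj_x}
=2^{\sum_{i=0}^k\delta_i\sigma(C_i)}\lesssim n^\kappa\,2^{-\xi}, \tag{S11}
$$

where $\xi$ is the sum of $\delta_i$ over those $i\ge1$ for which $C_i$ is not optimal.

**Counting the nonempty pieces.** We claim that the number of nonempty $\mathcal B_j$ with a given $\xi$ is $O\big((\xi+1)^{2k}J^m\big)$.

First choose $\delta_0$ and the gaps that enter $\xi$. There are $O((\xi+1)^k)$ ways to do this. If no $C_i$ with $i\ge1$ is optimal, this determines $j$.

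Otherwise, let $1\le i_0<\dots<i_L\le k$ be the indices for which $C_i$ is optimal. The choices already made determine $j_x$ for $x\le i_0$ and for $x>i_L$. The other inputs form the blocks $E_a=P_{i_a}\setminus P_{i_{a-1}}$, for $1\le a\le L$. On $E_a$, all values $j_x$ are determined by the single integer $h_a=j_{i_a}$, and

$$
h_a\le j_x\le h_a+\xi. \tag{S12}
$$

Choose $h_L,\dots,h_1$ in this order, so that $j_{i_a+1}$ is known when $h_a$ is chosen. There are two cases.

*Case 1: a strictly positive combination of the columns in $E_a$ lies in the span of the columns in $P_{i_{a-1}}$.* Since the columns are nonnegative, every output of $E_a$ can then be produced by $P_{i_{a-1}}$. Hence $E_a\cap A=\emptyset$ and $C_{i_a}\setminus C_{i_{a-1}}=E_a$. The step $C_{i_{a-1}}\subsetneq C_{i_a}$ is therefore hidden. After repeated sets are deleted, the $C_{i_a}$ form a chain of optimal covers, so this case occurs at most $m$ times. Each occurrence allows at most $J+1$ values of $h_a$.

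*Case 2: there is no such combination.* Stiemke's theorem [14] states that if no strictly positive combination of finitely many vectors is zero, then some linear functional is nonnegative on all of them and positive on at least one. Apply it in the quotient by the span of the columns in $P_{i_{a-1}}$. We obtain a functional $\phi$, depending only on $G$ and the ordering, that vanishes on those columns. It is nonnegative on the columns in $E_a$ and positive on at least one of them. Equation (S9) gives

$$
\phi(\mu)=\sum_{x\in E_a}\phi(g_x)\lambda_x+O\big(4^{j_{i_a+1}}\sqrt n\big).
$$

If $h_a-j_{i_a+1}$ exceeds a sufficiently large constant, the sum is at least twice the error term. Equation (S12) then yields

$$
4^{h_a}\sqrt n\lesssim\phi(\mu)\lesssim4^{h_a+\xi}\sqrt n .
$$

The number $\phi(\mu)$ is fixed, so this leaves $O(\xi+1)$ values of $h_a$. The remaining possibility, that $h_a-j_{i_a+1}$ is at most that constant, adds $O(1)$ values.

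This proves the claim. Summing Eq. (S11) over the nonempty pieces gives

$$
V_n(2)\lesssim n^\kappa J^m\sum_{\xi\ge0}(\xi+1)^{2k}2^{-\xi}\lesssim n^\kappa(\log n)^m. \tag{S13}
$$

## SIII. Lower bound on the volume

We construct about $(\log n)^m$ disjoint parallelepipeds inside one set $B_\rho(\mu)$, each of volume $\gtrsim n^\kappa$.

Take a chain $S_0\subsetneq\dots\subsetneq S_L$ of optimal covers with $m$ hidden steps. Put

$$
E_0=S_0,\qquad E_a=S_a\setminus S_{a-1},\qquad R=\mathcal X\setminus S_L.
$$

Choose $U\subseteq S_L$ so that, for every $a$, the columns in $U\cap S_a$ are a basis for the span of those in $S_a$. All the $S_a$ have the same score, so

$$
|E_a\cap U|=|E_a\setminus U|=|E_a|/2\qquad(1\le a\le L). \tag{S14}
$$

**Base points.** Let $b^0$ be the uniform distribution on $S_0$. If step $a$ is hidden, its definition provides a vector $b^a\in\ker G$ that is supported on $S_a$ and strictly positive on $E_a$. If step $a$ is not hidden, put $b^a=\mathbf 1_{E_a}-|E_a|\,b^0$. In both cases the entries of $b^a$ sum to zero, since $G$ preserves sums.

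Fix numbers $1>\alpha_1>\alpha_1'>\dots>\alpha_L>\alpha_L'>\frac12$. Set $\theta_0=n$. For a step that is not hidden, set $\theta_a=n^{\alpha_a}$. For a hidden step, let $\theta_a$ be any power of $4$ in $[n^{\alpha_a'},n^{\alpha_a}]$. There are $\asymp(\log n)^m$ choices of $\theta$. Define

$$
\lambda^\theta=\sum_{a=0}^L\theta_ab^a .
$$

For $x\in E_a$ we have $\lambda^\theta_x=\theta_a(b^a_x+o(1))$, uniformly in $\theta$. For $x\in R$ we have $\lambda_x^\theta=0$. The vector $\mu=G\lambda^\theta$ does not depend on the choice of $\theta$, and its entries sum to $n$. Because $S_0$ is a cover, $\mu_y\asymp n$ for every $y$.

**Parallelepipeds.** Let $e_x$ denote a coordinate vector. For $x\in U\cup R$, put $v^x=e_x$. For $x\in E_a\setminus U$, let $v^x\in\ker G$ be $e_x$ plus a vector supported on $U\cap S_a$. The matrix with columns $v^x$ is block triangular with determinant one.

For a small constant $\eta>0$, let $\Pi_\theta$ consist of the points $\lambda^\theta+\sum_x\zeta_xv^x$ with

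$$
0\le\zeta_x\le\eta\,\theta_a\quad(x\in E_a\setminus U),\qquad
0\le\zeta_x\le\sqrt n\quad(x\in U\cup R).
$$

A coordinate $x\in E_a$ is affected only by vectors $v^{x'}$ with $x'\in E_{a'}$ and $a'\ge a$. It therefore changes by $O(\eta\theta_a+\sqrt n)$. For small $\eta$ and large $n$, every $\lambda\in\Pi_\theta$ satisfies

$$
\tfrac12\theta_ab^a_x<\lambda_x<2\theta_ab_x^a\quad(x\in E_a),\qquad0\le\lambda_x\le\sqrt n\quad(x\in R). \tag{S15}
$$

Thus the sets $\Pi_\theta$ lie in the nonnegative orthant. They are disjoint, because two different choices of $\theta$ differ by a factor of at least $4$ in some entry. On $\Pi_\theta$ we have $\|G\lambda-\mu\|\lesssim\sqrt n$. Since $\mu_y\asymp n$, all the $\Pi_\theta$ lie in $B_\rho(\mu)$ for some constant $\rho\ge2$.

The density of $\nu$ is $\prod_x(4\lambda_x)^{-1/2}$. Equations (S14) and (S15) give

$$
\begin{aligned}
\nu(\Pi_\theta)&\gtrsim n^{|R|/4}\prod_{a=0}^L\theta_a^{|E_a\setminus U|/2}\,(n/\theta_a)^{|E_a\cap U|/2}\\
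&=n^{|R|/4}\;n^{(|S_0|-r(S_0))/2}\prod_{a=1}^Ln^{|E_a|/4}=n^\kappa .
\end{aligned}
$$

Summing over $\theta$ yields $V_n(\rho)\gtrsim n^\kappa(\log n)^m$. Together with Eqs. (S13) and (5), this proves Eq. (8).

## SIV. Consequences of the main result

*Deterministic maps.* Every cover has rank $\ell$, so the only optimal cover is $\mathcal X$. Hence $\kappa=(k-\ell)/2$ and $m=0$, which is Eq. (6).

*Independent columns.* Here $\sigma(S)=k-|S|$, so the optimal covers are the smallest ones. None contains another, so $m=0$. This is Eq. (9).

*The gap.* If every input has a private output, the columns are independent and $\mathcal X$ is the only cover. Equation (9) gives a bounded cost. If some $x$ has no private output, then $\mathcal X\setminus\{x\}$ is a cover, and Eq. (7) gives $\kappa\ge\frac14$.

*Hardness.* On a graph without isolated vertices, let $G$ stay in place with probability $\frac23$ and otherwise move to a uniformly chosen neighbor. This matrix is strictly diagonally dominant by columns, so it is invertible. Its covers are the dominating sets of the graph. Hence $k-4\kappa$ is the domination number, which is NP-hard to compute [15].

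*The noisy AND gate.* Every nonempty set is a cover. The set $\{00,01,10\}$ has rank one and score $5$. Every other nonempty set has score at most $4$. Hence $\kappa=\frac54$ and $m=0$.

*The sign map.* The covers $\{0\}$ and $\mathcal X$ have score $2$. The other covers are the three pairs, which have score $1$. The step $\{0\}\subsetneq\mathcal X$ is hidden because $g_{-1}+g_1=2g_0$. This gives Eq. (10).

*Arbitrary $m$.* Take inputs $0,\pm1,\dots,\pm d$ with strictly positive columns $g_0$ and $g_{\pm i}=g_0\pm v_i$, where the $v_i$ are linearly independent and have zero sum. Suppose a nonempty set $S$ meets exactly $j$ of the pairs $\{i,-i\}$. If $S$ contains $0$ or a whole pair, then $r(S)=j+1$ and $|S|\le2j+1$. Otherwise $r(S)=|S|$. In both cases $\sigma(S)\le k-1$.

The sets $\{0,\pm1,\dots,\pm a\}$, for $0\le a\le d$, attain this score and form a chain with $d$ hidden steps. No chain of optimal covers is longer, because each step must raise the rank and the rank is between $1$ and $d+1$. Hence $\kappa=d/2$ and $m=d$.

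## SV. Continuous time

Let $G=e^{tK}$ with $0<t\le1$. Put $T_{yx}=t^{d(\{x\},y)}$. Then $T_{xx}=1$, $0\le T_{yx}\le1$, and $T_{zy}T_{yx}\le T_{zx}$.

Write $K=N-\Lambda\,\mathrm{Id}$, where $N$ has nonnegative entries. The entry $(N^j)_{yx}$ vanishes for $j<d(\{x\},y)$ and is positive for $j=d(\{x\},y)$. The power series of $e^{\pm tN}$ therefore gives, uniformly in $t$,

$$
G_{yx}\asymp T_{yx},\qquad|(G^{-1})_{yx}|\lesssim T_{yx}. \tag{S16}
$$

Fix any $\lambda^0\in\mathbb R_+^{\mathcal X}$, and define

$$
a_y=\max_xT_{yx}\lambda_x^0\asymp(G\lambda^0)_y,\qquad
\|v\|_*=\max_y\frac{|v_y|}{\sqrt{1+a_y}}.
$$

We have $T_{zy}a_y\le a_z$, and hence $T_{zy}\sqrt{1+a_y}\le\sqrt{1+a_z}$. By Eq. (S16), both $G$ and $G^{-1}$ are bounded in the norm $\|\cdot\|_*$, uniformly in $t$ and $\lambda^0$.

For $u,u'\ge0$, the conditions $|\sqrt{u'}-\sqrt u|\lesssim1$ and $|u'-u|\lesssim\sqrt{1+u}$ are equivalent up to a change of constant. Let $\mathcal R_c=\{\lambda\ge0:\|\lambda-\lambda^0\|_*\le c\}$. It follows that there are constants $c$ and $\rho\ge2$ with

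$$
B_4(G\lambda^0)\subseteq\mathcal R_c,\qquad\mathcal R_1\subseteq B_\rho(G\lambda^0). \tag{S17}
$$

The set $\mathcal R_c$ is a product of intervals. For each fixed $c>0$,

$$
\nu(\mathcal R_c)\asymp\prod_x\frac{\sqrt{1+a_x}}{\sqrt{\lambda_x^0}+(1+a_x)^{1/4}}. \tag{S18}
$$

Each factor is at most $(1+a_x)^{1/4}$, with equality when $\lambda_x^0=0$. When $a_x=\lambda_x^0$, the factor lies between $\frac12$ and $1$.

For the lower bound, take a nonempty set $S$ and let $\lambda^0=n\mathbf 1_S/|S|$. Then $a_x=n\,t^{d(S,x)}/|S|$. Equations (S17) and (S18) give

$$
V_n(\rho)\gtrsim\prod_{x\notin S}\big(1+n\,t^{d(S,x)}\big)^{1/4}. \tag{S19}
$$

For the upper bound, take a nonempty set $B_2(\mu)$ with $\sum_y\mu_y=n$, and choose $\lambda^0$ in it. Then $\sum_x\lambda_x^0\lesssim n$ and $B_2(\mu)\subseteq B_4(G\lambda^0)$. Let $S=\{x:a_x=\lambda_x^0\}$. This set is nonempty, since it contains any $x$ at which $\lambda^0$ is largest.

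If $y\notin S$, then $a_y>0$, so $a_y=T_{yx}\lambda_x^0$ for some $x$ with $T_{yx}>0$. The inequality $T_{yx}a_x\le a_y$ gives $a_x\le\lambda_x^0$, and hence $x\in S$. Therefore $a_y\lesssim n\,t^{d(S,y)}$. By Eqs. (S17) and (S18), $\nu(B_2(\mu))$ is at most a constant times the right side of Eq. (S19) for this $S$. Equation (5) now proves Eq. (11).

Finally, suppose $n^{-1}\le t\le n^{-1/2}$. In the sum in Eq. (11), a state at distance one from $S$ contributes $\log(nt)+O(1)$, and a more distant state contributes $O(1)$. The largest possible number of states at distance one is $k-\gamma$. Indeed, adding all more distant states to $S$ gives a set from which every state is at most one jump away, and leaves the states at distance one unchanged.

## SVI. Devices that process one input at a time

**Implementing a joint prior.** Under the joint law generated by $Q$, the later outputs $y_{>i}$ depend on the other variables only through $x_{>i}$. The chain rule gives

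$$
Q(x^n|y^n)=\prod_iQ(x_i|x_{>i},y_{\le i}),\qquad
Q(x_i|x_{>i},y_{\le i})\propto Q(x_i|x_{>i},y_{<i})\,G(y_i|x_i).
$$

Let step $i$ use the prior $q_i=Q(\cdot|X_{>i},Y_{<i})$. Under the true source, $(X_i,Y_i)$ is independent of $(X_{>i},Y_{<i})$. Equation (S8) then shows that the costs $\mathbb E_p\,\mathrm{MMC}(p,q_i,G)$ sum to the joint mismatch cost.

We now allow $q_i$ to depend only on $Y_{<i}$ and prove Eq. (13). If no two inputs share an output, the output determines the input, and every cost vanishes by Eq. (S8).

**Upper bounds.** We use $\mathrm{MMC}(p,q,G)\le D(p\|q)$. The uniform prior $u$ costs at most $\log k$ per step, which gives $O(n)$ for every map.

Suppose the columns are independent. Use $u$ in the first step. After $i\ge1$ outputs, apply a left inverse of $G$ to their empirical distribution and take the Euclidean projection onto the simplex. The result $\hat p$ satisfies $\mathbb E\|\hat p-p\|_2^2\lesssim1/i$ for all $p$. Use the prior $q=(1-i^{-1/2})\hat p+i^{-1/2}u$. Then

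$$
\mathbb E\,D(p\|q)\le\mathbb E\sum_x\frac{(p(x)-q(x))^2}{q(x)}\le k\sqrt i\;\mathbb E\|p-q\|_2^2\lesssim i^{-1/2}.
$$

The total is $O(\sqrt n)$.

Suppose each $x$ has a private output $y_x$, and put $c_x=G(y_x|x)$. Let $N_x$ count $y_x$ among the first $i\ge0$ outputs, so that $N_x$ is binomial with parameters $i$ and $c_xp(x)$. Use the prior $q(x)=(1+N_x)/(c_xZ)$, where $Z$ normalizes it. We have

$$
\mathbb E\,\frac{c_xp(x)}{1+N_x}\le\frac1{i+1},\qquad\mathbb EZ=i+\sum_xc_x^{-1}.
$$

Jensen's inequality gives

$$
\mathbb E\,D(p\|q)\le\log\frac{i+\sum_xc_x^{-1}}{i+1}\lesssim\frac1{i+1}.
$$

The total is $O(\log n)$.

**The lower bounds $n$ and $\sqrt n$.** We use Le Cam's two-point method. For two sources $p,p'$ with average $\bar p$, let

$$
\mathrm{JS}(p,p')=\tfrac12D(p\|\bar p)+\tfrac12D(p'\|\bar p),\qquad
\Delta=\mathrm{JS}(p,p')-\mathrm{JS}(Gp,Gp').
$$

Equation (S1) with $n=1$ gives $\mathrm{MMC}(p,q,G)+\mathrm{MMC}(p',q,G)\ge2\Delta$ for every $q$. Both costs are nonnegative. Weighting each output history by the smaller of its two probabilities yields

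$$
F_n^{\rm on}\ge n\Delta\,\Big[1-\mathrm{TV}\big((Gp)^{\otimes n},(Gp')^{\otimes n}\big)\Big], \tag{S20}
$$

where TV is the total variation distance.

If the columns are dependent, there are sources $p\ne p'$ with $Gp=Gp'$. Then $\Delta>0$ and $\mathrm{TV}=0$, so the cost is $\gtrsim n$.

If some $x$ has no private output, let $p$ be uniform on $\mathcal X\setminus\{x\}$, so that $Gp$ has full support. Put $p'=(1-\varepsilon)p+\varepsilon e_x$. Then

$$
\mathrm{JS}(p,p')\ge\tfrac12D(p\|\bar p)\ge\varepsilon/4,\qquad
\mathrm{JS}(Gp,Gp')\le\tfrac12D(Gp'\|Gp)\lesssim\varepsilon^2 .
$$

Take $\varepsilon=c/\sqrt n$ with $c$ a small constant. Then $\Delta\ge\varepsilon/8$, and Pinsker's inequality gives $\mathrm{TV}\le\frac12$. Equation (S20) gives a cost $\gtrsim\sqrt n$.

**The lower bound $\log n$.** Let $x\ne x'$ share an output $y$. Consider the sources $p_\theta=\theta e_x+(1-\theta)e_{x'}$ with $\theta\in[\frac13,\frac23]$. The probability of $y$ is bounded below, so Eq. (S8) with $n=1$ and Pinsker's inequality give

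$$
\mathrm{MMC}(p_\theta,q,G)\gtrsim\big[p_\theta(x|y)-q(x|y)\big]^2 .
$$

The derivative of $p_\theta(x|y)$ with respect to $\theta$ is bounded below by a positive constant. Let $\hat\theta(q)\in[\frac13,\frac23]$ be the value for which $p_{\hat\theta}(x|y)$ is closest to $q(x|y)$. The right side is then $\gtrsim(\hat\theta(q)-\theta)^2$.

Give $\theta$ the density proportional to $\sin^2(3\pi\theta)$ on $[\frac13,\frac23]$. It is smooth, vanishes at both endpoints, and has finite Fisher information $\mathcal J_0$. For such a density, the van Trees inequality [16] states that every estimator has mean squared error at least $1/(\mathcal J_0+\mathcal J)$, where $\mathcal J$ is the average Fisher information of the data.

One output carries Fisher information at most $1/[\theta(1-\theta)]\le\frac92$. Since $\hat\theta(q_i)$ is a function of $i-1$ outputs, the cost of step $i$, averaged over $\theta$, is $\gtrsim1/i$. The same density is used at every step, so summing gives $F_n^{\rm on}\gtrsim\log n$. This completes the proof of Eq. (13).
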